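# Subdifferential Codimension Determines the Zeroth-Order Complexity of Nonsmooth Nonconvex Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f+h$, where $f$ is a nonconvex $L$-Lipschitz function observed through stochastic function values and $h$ is a known convex regularizer. Li, Tsuchiya, and Yamanishi (2026) find a proximal Goldstein stationary point with $O(d\delta^{-1}\varepsilon^{-3})$ queries, a rate that is optimal for $h=0$. We determine how far it can be improved for each individual $h$. The right replacement for $d$ is the largest codimension of a subdifferential of $h$ that contains a vector of norm $O(L)$. We prove a lower bound with this factor for every convex $h$, above a polylogarithmic dimension threshold and at sufficiently small scales (at all scales if $h$ is a norm). We also give an algorithm whose leading term matches it. For $h=\lambda\|\cdot\|_1$, the optimal factor is $\Theta(\min\{d,L^2/\lambda^2\})$, with no $\log d$, even when $d$ is almost exponential in $L/\varepsilon$. For the nuclear norm on $n\times n$ matrices it is $\Theta(n\min\{n,L^2/\lambda^2\})$, and for total variation it remains $\Theta(d)$. No sparsity or smoothness of $f$ is assumed.

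## 1 Introduction

**Table 1.** The factor multiplying $L^2\Delta\delta^{-1}\varepsilon^{-3}$ in the function-value query complexity, for initial gap $\Delta\ge\delta L$. The quantities $m_h$ and $b\le d$ are defined in Section 3.2. Parameter ranges are given in the cited statements.

| Reference | Regularizer | Upper bound | Lower bound |
|---|---|---|---|
| Kornowski and Shamir (2024); Xia and Yuan (2026) | $h=0$ | $d$ | $d$ |
| Li et al. (2026) | any | $d$ | only through $h=0$ |
| **Theorems 4.1 and 5.4** | any | $1+m_h(13L)+b\frac{\varepsilon}{L}\log\frac{eL}{\varepsilon}$ | $m_h(L/2)$ |
| **Corollary 6.1** | $\ell_1$ norm | $\min\{d,L^2/\lambda^2\}$ | same |
| **Corollary 6.1** | nuclear norm | $n\min\{n,L^2/\lambda^2\}$ | same |
| **Corollary 6.1** | total variation | $d$ | same |

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x),\qquad f(x):=\mathbb E_\xi[F(x,\xi)],$$

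with Lipschitz $f$ and proper closed convex $h$. Li et al. (2026) extended online-to-nonconvex conversion (O2NC) to this problem and showed that a regularizer never raises the query complexity above that of the case $h=0$.

Their optimality argument is that $h=0$ belongs to the problem class. In an application, however, $h$ is fixed, and it is often chosen to make solutions low-dimensional. A hard instance for $h=0$ says nothing about such an $h$. We therefore ask:

*Given the regularizer, what is the smallest factor that can replace $d$?*

### 1.1 Contributions of this paper

We answer this question with the *active dimension*

$$m_h(\beta):=\max\{d-\dim\partial h(x):\ \operatorname{dist}(0,\partial h(x))\le\beta\}.$$

Theorem 4.1 shows that $\Omega(m_h(L/2)L^2\Delta\delta^{-1}\varepsilon^{-3})$ function values are necessary. It applies to all randomized algorithms, including those that reuse samples. It also shows that the first-order rate of Li et al. cannot be improved for any regularizer that the theorem covers.

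Theorem 5.4 gives an algorithm with leading factor $m_h(13L)$. Its bound is never worse than that of Li et al., and it holds for all proximal parameters at once.

In sparse estimation, the cost of an unknown support is usually measured by a Gaussian width or a metric entropy, such as $k\log(d/k)$ for $k$-sparse vectors. Here these quantities affect only a lower-order term. Example 6.2 gives a regularizer whose metric entropy is linear in $d$ but whose leading factor is an absolute constant.

The characterization has three limitations. The two bounds evaluate $m_h$ at arguments that differ by a constant factor. The lower bound uses a worst-case initial point and needs a polylogarithmically large active dimension. We also do not show that the lower-order term is optimal.

## 2 Related work

**Goldstein stationarity.** O2NC is due to Cutkosky et al. (2023), and Kornowski and Shamir (2024) used it to obtain linear dependence on $d$ from function values. Li et al. (2026) treat regularizers, and Buzaglo and Kornowski (2026) treat constraints. Our algorithm keeps the anchors, composite losses, and final shift of Li et al.

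**Lower bounds.** Kornowski (2026) proves the $\delta^{-1}\varepsilon^{-3}$ bound for exact gradients and zero-respecting algorithms. For $h=0$, Zhang et al. (2026) prove the joint $d\delta^{-1}\varepsilon^{-3}$ bound on a ball, and Xia and Yuan (2026) treat the global setting. We do not claim the case $h=0$ as new. We build our own family because our reduction needs gradients that point outward far from the origin. It uses the zero-chain principle (Carmon et al., 2020). As in Zhang et al., each stage hides a direction under Gaussian noise, and the analysis uses a surrogate transcript. Dorn et al. (2026) give regularizer-dependent lower bounds for convex problems, where they leave sharp bounds for general regularizers open.

**Effective dimension.** Zeroth-order methods can avoid linear dependence on $d$ under assumptions on $f$, such as sparse gradients (Wang et al., 2018; Cai et al., 2022) or a small Hessian trace (Yue et al., 2023). We use only the structure of $h$. The number $d-\dim\partial h(x)$ is the dimension of the $\mathcal U$-space of Lemaréchal et al. (2000). It enters our proof as a bound on the divergence of a proximal map, as in the degrees of freedom of the lasso (Zou et al., 2007). Our learner modifies regularized dual averaging (Xiao, 2010). Bounding regret by the Laplacian of a potential appears in Abernethy et al. (2014).

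## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $Z,Z'$ for independent standard Gaussian vectors. The dimension of a convex set is that of its affine hull.

### 3.1 Problem setting

**Assumption 3.1.** Each $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz with $\mathbb E[L(\xi)^2]\le L^2$. The initial point satisfies $\Phi(x_1)-\inf\Phi\le\Delta$.

There are independent hidden samples $\xi_1,\xi_2,\dots$. A *function-value query* chooses an index $i$ and a point $y\in\mathbb R^d$ and receives $F(y,\xi_i)$. A *first-order query* also receives the Clarke subdifferential of $F(\cdot,\xi_i)$ at $y$. Our algorithm uses each sample at only two points.

The Goldstein subdifferential $\partial_\delta f(x)$ is the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $x$. Let

$$G_{\gamma h}(x,g):=\gamma^{-1}\big(x-\operatorname{prox}_{\gamma h}(x-\gamma g)\big).$$

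This map is $1$-Lipschitz in $g$, and

$$p=G_{\gamma h}(x,g)\iff p-g\in\partial h(x-\gamma p).\tag{1}$$

We use the same stationarity criterion as Li et al. (2026).

**Definition 3.2.** A random point $x$ is a $(\gamma,\delta,\varepsilon)$-*proximal Goldstein stationary point (PGSP) in expectation* if $\mathbb E\big[\min_{g\in\partial_\delta f(x)}\|G_{\gamma h}(x,g)\|\big]\le\varepsilon$.

### 3.2 Active dimension

Let $M(\beta):=\{x:\operatorname{dist}(0,\partial h(x))\le\beta\}$. Then $m_h(\beta)$ is the maximum of $d-\dim\partial h(x)$ over $M(\beta)$, taken to be zero if this set is empty. The lower-order term of our upper bound uses one more notion.

**Definition 3.3.** A norm $N\le\|\cdot\|$ is *admissible* if, with $M:=M(13L)$:

1. $\langle\zeta,y-y'\rangle\le N(\zeta)\|y-y'\|$ for all $\zeta\in\mathbb R^d$ and $y,y'\in M$;
2. $v\in\partial h(y)$ and $N(v)\le13L$ imply $y\in M$.

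We set $b:=\max\{1,\mathbb E[N(Z)^2]\}\le d$.

The Euclidean norm is admissible for every $h$.

## 4 Lower bound for every regularizer

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Fix a proper closed convex $h$ and $L,\Delta,\delta,\varepsilon,\gamma>0$. Let $m=m_h(L/2)$ and $\kappa=\Delta/(\delta\varepsilon)$, and suppose that

$$\kappa\ge C,\qquad L/\varepsilon\ge C\log^2\kappa,\qquad m\ge C\log\kappa\,\log(\kappa L/\varepsilon).\tag{2}$$

For every sufficiently small $t>0$, there is an initial point for which the following holds. Any algorithm that returns a $(t\gamma,t\delta,\varepsilon)$-PGSP in expectation on all instances of Assumption 3.1 with gap $t\Delta$ needs at least

$$c\,\frac{mL^2\Delta}{\delta\varepsilon^3}$$

function-value queries. With first-order queries, it needs at least $cL^2\Delta/(\delta\varepsilon^3)$. If $h$ is positively homogeneous, one may take $t=1$.

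The upper bounds of Li et al. and of Theorem 5.4 do not change with $t$. Some rescaling is unavoidable for general $h$. For instance, the indicator of a ball of diameter $\gamma\varepsilon$ has $m_h=d$, yet every feasible point is a PGSP.

The proof places a noncomposite family in the directions orthogonal to a subdifferential of $h$. The family is constructed in Appendix A.

**Proposition 4.2.** There is an absolute constant $C_0$ with the following property. Let $H\ge1$ be an integer, $\sigma\ge20H^2$, and $m\ge C_0H\log(2^H\sigma)$. Then there is a finite family of stochastic functions $\phi(x,\xi)$ on $\mathbb R^m$, with means $\phi(x)$, such that:

- **(a)** $\mathbb E[\operatorname{Lip}(\phi(\cdot,\xi))^2]\le C_0^2\sigma^2$ and $\phi(0)-\inf\phi\le229\cdot2^H$.
- **(b)** $\langle\nabla\phi(x),x\rangle\ge\|x\|-C_H$ almost everywhere, where $C_H$ depends only on $H$.
- **(c)** On a uniformly random member, an algorithm with at most $2^Hm\sigma^2/C_0$ function-value queries returns $x$ with $\operatorname{dist}(0,\partial_{1/100}\phi(x))<1/5$ with probability at most $1/2$. The same holds with at most $2^H\sigma^2/C_0$ first-order queries.

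*Proof of Theorem 4.1.* Choose $x_1$ and $s\in\partial h(x_1)$ with $\|s\|\le L/2$ and $\dim\partial h(x_1)=d-m$. Use orthonormal coordinates $(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$ in which

$$\partial h(x_1)-s\subseteq\{0\}\times\mathbb R^{d-m}.\tag{3}$$

Let $H=\lfloor\log_2(\kappa/458000)\rfloor$ and $\sigma=L/(80C_0\varepsilon)$. By (2), Proposition 4.2 applies. Put $\bar\phi(x,\xi)=\phi(x',\xi)+\|x''\|$ and $\tau=100t\delta$, and define

$$F(x,\xi)=-\langle s,x\rangle+20\varepsilon\tau\,\bar\phi\big((x-x_1)/\tau,\xi\big).$$

The root-mean-square Lipschitz constant is at most $L/2+20\varepsilon(C_0\sigma+1)\le L$. Since $x_1$ minimizes $h-\langle s,\cdot\rangle$, the gap is at most $20\varepsilon\tau\cdot229\cdot2^H\le t\Delta$. Each query to $F$ can be answered with one query to $\phi$.

Suppose that $g\in\partial_{t\delta}f(x)$ and that $p=G_{t\gamma h}(x,g)$ has norm at most $3\varepsilon$. Write $x=x_1+\tau\hat x$ and $g=-s+20\varepsilon\hat g$, where $\hat g\in\partial_{1/100}\bar\phi(\hat x)$. By (1), $v:=p-g$ is a subgradient of $h$ at $x^+:=x-t\gamma p$. Monotonicity of $\partial h$ between $x^+$ and $x_1$ gives

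$$\Big\langle p-20\varepsilon\hat g,\ \hat x-\frac{\gamma p}{100\delta}\Big\rangle\ge0.$$

In this paragraph, $O(\cdot)$ hides constants independent of $t$, of $x$, and of the member of the family. The gradients of $\bar\phi$ are bounded, so (b) gives $\langle\hat g,\hat x\rangle\ge\|\hat x\|-O(1)$. The last display then gives $17\varepsilon\|\hat x\|\le O(1)$, and hence $\|x^+-x_1\|=O(t)$.

We also have $\|v\|\le L+3\varepsilon$, and $\partial h$ has a closed graph. By compactness, $\operatorname{dist}(v,\partial h(x_1))<\varepsilon$ for all small $t$, uniformly in $x$ and the member. By (3), the first $m$ coordinates of $v-s=p-20\varepsilon\hat g$ have norm less than $\varepsilon$. Thus $\|\hat g'\|<1/5$, and $\hat g'\in\partial_{1/100}\phi(\hat x')$.

By Markov's inequality, a PGSP in expectation has residual at most $3\varepsilon$ with probability at least $2/3$. Part (c) now gives both lower bounds.

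If $h$ is positively homogeneous, then $G_{t\gamma h}(tx,g)=G_{\gamma h}(x,g)$. The instances $F(tx,\xi)/t$ with initial point $x_1/t$ therefore prove the claim at scale $1$. ∎

## 5 Matching upper bound

In this section, fix an admissible norm $N$, and let $m=\max\{1,m_h(13L)\}$ and $\Lambda=L/\varepsilon\ge1$. The lemmas are proved in Appendix B.

### 5.1 Proposed algorithm

Let $f_\rho(x)=\mathbb E[f(x+\rho Z)]$ and $\Phi_\rho=f_\rho+h$. We use the unbiased estimator of $\nabla f_\rho(y)$ given by

$$\hat g(y)=\frac{F(y+\rho Z,\xi)-F(y-\rho Z,\xi)}{2\rho}\,Z,$$

with fresh $(Z,\xi)$ at each call.

For $z\in\operatorname{dom}h$, let $\Pi(z)$ be the least-norm minimizer of $h(\cdot)+2L\|\cdot-z\|$. It exists because $h\ge\inf\Phi-f$ and $f$ is $L$-Lipschitz. Computing it requires no query, and

$$\Pi(z)\in M(2L),\qquad\Phi_\rho(\Pi(z))\le\Phi_\rho(z).\tag{4}$$

Write $h_x(u)=h(x+u)-h(x)$.

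**Procedure Block$(x)$.** Set $\theta_0=0$, $W_0=m+\lceil b\rceil$, and $\eta=D/(L\sqrt{mT})$. For $t=1,\dots,T$:

1. Set $W_t=\max\{W_{t-1}+1,\ N(\theta_{t-1})/(2L)\}$.
2. Set $u_t=\arg\min_{\|u\|\le D}\{\langle\theta_{t-1},u\rangle+W_th_x(u)+\|u\|^2/(2\eta)\}$.
3. Draw $s_t$ uniformly from $[0,1]$. Set $g_t=\hat g(x+s_tu_t)$ and $\theta_t=\theta_{t-1}+g_t$.

**Algorithm 1.**

1. Replace $x_1$ by $\Pi(x_1)$.
2. For $k=1,\dots,K$, run Block$(x_k)$ and set $x_{k+1}=\Pi(x_k+u_I)$, with $I$ uniform in $\{1,\dots,T\}$.
3. Draw $R$ uniformly from $\{1,\dots,K\}$. Run Block$(x_R)$ another $\lceil\Lambda\rceil$ times independently. Let $\bar g$ be the average of all estimates in these runs.
4. Set $g^\circ=\bar g/\max\{1,N(\bar g)/L\}$. Return $y=x_R+u^*$, where $u^*$ minimizes $\langle g^\circ,u\rangle+h_{x_R}(u)$ over $\|u\|\le D$.

Ordinary dual averaging gives $h$ the weight $t$. Our learner raises this weight whenever noise could push it out of $M$. Inside $M$, its decision responds locally to at most $m$ directions of the noise.

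### 5.2 Zeroth-order complexity

For $x\in M(2L)$, define

$$\mathcal U(x)=\{u:\|u\|\le D,\ x+u\in M\},\qquad\mathcal C(x,g)=\frac1D\sup_{u\in\mathcal U(x)}\{-\langle g,u\rangle-h_x(u)\}.$$

Admissibility and the subgradient inequality give, for $u\in\mathcal U(x)$,

$$|\langle\zeta,u\rangle|\le DN(\zeta),\qquad-2LD\le h_x(u)\le13LD.\tag{5}$$

In particular, $\mathcal C(x,\cdot)$ is convex and $1$-Lipschitz with respect to $N$.

**Lemma 5.1.** Let $s\in\partial h(x)$ with $N(s)\le4L$, and let $N(g)\le4L$.

1. For every $\gamma>0$, $\operatorname{prox}_{\gamma h}(x-\gamma g)\in M$ and $\|G_{\gamma h}(x,g)\|\le N(g+s)$.
2. If $\nu\ge0$ and $u$ minimizes $\langle g,u\rangle+h_x(u)+\nu\|u\|^2$ over $\|u\|\le D$, then $x+u\in M$.

**Lemma 5.2.** Let $S_t$ be the sum of the errors $\hat g(y)-\nabla f_\rho(y)$ over $t$ calls at adaptively chosen points. Then $\mathbb E[N(S_t)^2]\le74bL^2t$.

**Lemma 5.3.** Let $x\in M(2L)$, $T\ge m$, and $\ell_t(u)=\langle g_t,u\rangle+h_x(u)$. For an absolute constant $C_2$, Block$(x)$ satisfies

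$$\mathbb E\Big[\sum_{t=1}^T\ell_t(u_t)+DT\,\mathcal C(x,\theta_T/T)\Big]\le C_2LD\Big(\sqrt{mT}+b\log(2+T/W_0)\Big).$$

These three lemmas give the query bound.

**Theorem 5.4.** Suppose that Assumption 3.1 holds and $0<\varepsilon\le L$. Let $\bar m=m+b\log(e\Lambda)/\Lambda$. For a sufficiently large absolute constant $C_1$, set

$$D=\frac\delta3,\qquad\rho=\frac{D}{8\Lambda\sqrt d},\qquad T=\lceil C_1\bar m\Lambda^2\rceil,\qquad K=\Big\lceil\frac{4\Delta}{D\varepsilon}\Big\rceil+1.$$

Then the output of Algorithm 1 is a $(\gamma,\delta,\varepsilon)$-PGSP in expectation for all $\gamma>0$. The number of function-value queries is

$$O\Big(\frac{\bar mL^2(\Delta+\delta L)}{\delta\varepsilon^3}\Big).$$

*Proof.* The algorithm makes $2(K+\lceil\Lambda\rceil)T$ queries, which is of the stated order.

*The gap at the selected anchor.* Since $\bar m\le W_0$, we have $T/W_0\le2C_1\Lambda^2$. For large $C_1$, the bound in Lemma 5.3 is therefore at most $DT\varepsilon/4$. Integrating over $s_t$ shows that the conditional mean of $\ell_t(u_t)$ is $\Phi_\rho(x+u_t)-\Phi_\rho(x)$. By (4), block $k$ satisfies

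$$\mathbb E[\mathcal C(x_k,\theta_T/T)]\le\frac{\mathbb E[\Phi_\rho(x_k)-\Phi_\rho(x_{k+1})]}{D}+\frac\varepsilon4.$$

Since $|f_\rho-f|\le L\rho\sqrt d=D\varepsilon/8$, the initial gap of $\Phi_\rho$ is at most $\Delta+D\varepsilon/4\le DK\varepsilon/4$. Given its anchor, each repeated block has the same law as the original one. Averaging over $k$ and using convexity gives

$$\mathbb E[\mathcal C(x_R,\bar g)]\le\varepsilon/2.$$

*The estimation error.* Let $\tilde g$ be the average of $\nabla f_\rho$ over the points at which $\hat g$ is called in step 3, and let $E=N(\bar g-\tilde g)$. Step 3 uses at least $C_1b\Lambda^2$ estimates, so Lemma 5.2 gives $\mathbb E[E]\le\varepsilon/12$. Since $N(\tilde g)\le L$, we also have $N(g^\circ-\bar g)=(N(\bar g)-L)_+\le E$.

*The shift.* Lemma 5.1(2) gives $u^*\in\mathcal U(x_R)$. The optimality conditions give $\mu\ge0$ with $s:=-g^\circ-\mu u^*\in\partial h(y)$ and $\mu(\|u^*\|-D)=0$. As in Li et al., the inequality $h_{x_R}(u^*)\le\langle s,u^*\rangle$ implies

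$$\mathcal C(x_R,g^\circ)\ge\mu\|u^*\|^2/D=\|g^\circ+s\|.$$

By (5), $\mathcal C(x_R,g^\circ)\le3L$, so $N(s)\le4L$. Lemma 5.1(1) at $y$ now gives, for all $\gamma>0$,

$$\|G_{\gamma h}(y,\tilde g)\|\le N(\tilde g+s)\le\mathcal C(x_R,g^\circ)+2E\le\mathcal C(x_R,\bar g)+3E.$$

The right side has mean at most $3\varepsilon/4$.

*Removing the smoothing.* We have $\nabla f_\rho(z)=\mathbb E[\nabla f(z+\rho Z)]$ and $\Pr(\rho\|Z\|>D)\le\varepsilon/(8L)$. Conditioning on $\rho\|Z\|\le D$ shows that $\nabla f_\rho(z)$ is within $\varepsilon/4$ of $\partial_Df(z)$. All points in the average $\tilde g$ are within $2D$ of $y$, so $\tilde g$ is within $\varepsilon/4$ of $\partial_\delta f(y)$. The claim follows because $G_{\gamma h}(y,\cdot)$ is $1$-Lipschitz. ∎

## 6 Specific regularizers

**Corollary 6.1.** Suppose that $\Delta\ge\delta L$, $0<\lambda\le L/3$, and (2) holds. For every $\gamma>0$, the optimal number of function-value queries, in the worst case over instances and initial points, is $\Theta(m^*L^2\Delta\delta^{-1}\varepsilon^{-3})$, where:

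1. $m^*=\min\{d,L^2/\lambda^2\}$ for $h=\lambda\|\cdot\|_1$, provided that $\log(2d)\le\Lambda/\log(e\Lambda)$;
2. $m^*=n\min\{n,L^2/\lambda^2\}$ for $\lambda$ times the nuclear norm on $\mathbb R^{n\times n}$;
3. $m^*=d$ for $h(x)=\lambda\sum_{i<d}|x_{i+1}-x_i|$.

*Proof.* All three regularizers are positively homogeneous, so it suffices to compute $m_h$ and bound $b$.

(1) At a point with $j$ nonzero entries, $\partial h$ has codimension $j$ and distance $\lambda\sqrt j$ from zero. Hence $m_h(\beta)=\min\{d,\lfloor\beta^2/\lambda^2\rfloor\}$. Let $k=m_h(13L)$, and let $N$ be the Euclidean norm of the $\min\{d,2k\}$ entries largest in absolute value. Differences of points in $M$ are $2k$-sparse. A subgradient at a point outside $M$ has $N$-norm at least $\lambda\sqrt{k+1}>13L$. Thus $N$ is admissible, and $b\le2k\,\mathbb E\|Z\|_\infty^2=O(k\log(2d))$.

(2) At a matrix of rank $j$, $\partial h$ has dimension $(n-j)^2$ and distance $\lambda\sqrt j$ from zero. Hence $m_h(\beta)=k(2n-k)$ with $k=\min\{n,\lfloor\beta^2/\lambda^2\rfloor\}$. For $\beta=13L$, the norm from (1) applied to singular values is admissible by the same argument. It has $b\le2k\,\mathbb E\|Z\|_{\rm op}^2=O(kn)$.

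(3) At a strictly increasing vector, $h$ is differentiable with gradient norm $\sqrt2\lambda\le L/2$. Hence $m_h(L/2)=d$, and the Euclidean norm gives the upper bound. ∎

**Example 6.2 (metric entropy does not determine the leading term).** For large $d$, choose $e^{\Omega(d)}$ unit vectors $a_i$ with $|\langle a_i,a_j\rangle|\le1/1352$ for $i\ne j$. Random vectors have this property with positive probability. Let $h$ be the support function of the polyhedron $\{v:|\langle a_i,v\rangle|\le L/2\text{ for all }i\}$.

Since $La_i/2\in\partial h(a_i)$, the cone $M(L/2)$ contains $e^{\Omega(d)}$ unit vectors at pairwise distance at least $1$.

Now suppose that $k$ constraints are tight at a point $v$ with $\|v\|\le13L$. Their Gram matrix has norm at most $1+k/1352$. Therefore $kL^2/4\le169L^2(1+k/1352)$, which gives $k\le1352$. Every face containing $v$ has codimension at most $k$, so $m_h(13L)\le1352$. Once $\Lambda/\log(e\Lambda)\ge d$, the factor $\bar m$ in Theorem 5.4 is an absolute constant.

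## A Deferred proof for Section 4

### A.1 Construction

The family is built from hidden vectors, called *keys*, that must be found in order. One large block of coordinates holds $2^H$ keys in succession. The remaining blocks record the position in a binary tree.

Let $n=\lfloor m/(4H)\rfloor$ and $n_0=m-2Hn\ge m/2$. Split $\mathbb R^m$ into one block of dimension $n_0$ at level $0$, and two blocks of dimension $n$ at each level $i=1,\dots,H$. The levels have scales $r_0=1$ and $r_i=2^{i/2}+2^i/H$, so that

$$\sum_{i=1}^H2^{-i}r_i\le4,\qquad\sum_{i=1}^Hr_i^{-1}\le3,\qquad r_i\le4r_{i-1}.\tag{6}$$

A key in a block of dimension $n'$ is a vector $v\in\{\pm1/\sqrt{n'}\}^{n'}$. Given $x$, let $z$ denote its component in that block divided by the block's scale $r$. Let $[\cdot]_0^1$ denote clipping to $[0,1]$. Define the *gate*, *well*, and *hint* of $v$ by

$$\chi_v=[2-4\|z-v\|]_0^1,\qquad w_v=(3/4-\|z-v\|)_+,\qquad\alpha_v=[4-\|z\|]_0^1\,(25-\|z-v\|^2).$$

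Then $0\le\alpha_v\le25$, and $\alpha_v$ is $35$-Lipschitz in $z$. Let $\omega(x)=\sum_{\rm blocks}r(\|z\|-2)_+$.

A tree of height $0$ is a single *leaf key* $v$ at level $0$, with reward $\Psi=\alpha_v$. Set $\Gamma_0=25$.

A tree of height $i$ consists of two trees of height $i-1$ and two keys $a,a'$, one in each block of level $i$. Its keys are ordered as follows: the left subtree, $a$, the right subtree, $a'$. Let $\Psi^-,\Psi^+$ be the rewards of the left and right subtrees, and let $p^-,p^+$ be their last keys. Set $\Gamma_i=2\Gamma_{i-1}+51r_i$ and

$$\Psi=(1-\chi_a)A+\chi_aB+r_iw_a,\tag{7}$$

where

$$A=\Psi^-+r_i\chi_{p^-}\alpha_a,\qquad B=\Gamma_{i-1}+25r_i+\Psi^++r_i\chi_{p^+}\alpha_{a'}.$$

The family consists of the functions $\phi=\omega-\Psi$ for all choices of keys in a tree of height $H$.

A sample $\xi$ consists of independent vectors $\zeta_v\sim\mathcal N(0,\sigma^2I/n_0)$, one for each leaf. We obtain $\phi(x,\xi)$ by replacing each leaf reward with

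$$\alpha_v+2[4-\|z\|]_0^1\langle\zeta_v,z\rangle=[4-\|z\|]_0^1\big(24-\|z\|^2+2\langle v+\zeta_v,z\rangle\big).\tag{8}$$

Since (7) is affine in the leaf rewards, $\mathbb E[\phi(x,\xi)]=\phi(x)$.

### A.2 Analytic properties

*Proof of Proposition 4.2(a) and (b).* By induction, $0\le A\le B$ and $0\le\Psi\le\Gamma_i$. By (6), $\Gamma_i\le229\cdot2^i$, which proves the gap bound.

Level $i$ increases the Lipschitz constant of the reward by at most

$$4\Gamma_i/r_i+100r_i/r_{i-1}+36=O(H).$$

Hence $\operatorname{Lip}(\phi)=O(H^2)=O(\sigma)$.

Let $\zeta^*=\max_v\|\zeta_v\|$. At a leaf, the noise term is bounded by $8\zeta^*$ and is $10\zeta^*$-Lipschitz. Level $i$ takes a convex combination of two noise terms. This preserves the bound and adds at most $64\zeta^*/r_i$ to the Lipschitz constant. By (6), the total noise is $202\zeta^*$-Lipschitz. There are $2^H$ leaves and $n_0\ge H$, so Gaussian concentration gives $\mathbb E[(\zeta^*)^2]=O(\sigma^2)$. This proves (a).

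The gradient of $\Psi$ vanishes in every block where $\|z\|>4$. Hence $|\langle\nabla\Psi(x),x\rangle|$ is bounded in terms of $H$. Convexity gives $\langle\nabla\omega(x),x\rangle\ge\omega(x)\ge\|x\|-2\sum_{\rm blocks}r$. This proves (b). ∎

Call $x$ *close* to a key $v$ if $\|z-v\|\le1/8$.

**Lemma A.1.** If $x$ is not close to the last key, then $\operatorname{dist}(0,\partial_{1/100}\phi(x))\ge1/5$.

*Proof.* For a key $v$ to which $x$ is not close, let $e=(v-z)/\|v-z\|$, viewed as a unit vector in the block of $v$. Consider any point within $1/50$ of $x$. Its normalized component $z'$ satisfies $\|z'-z\|\le1/50$, so

$$\langle e,v-z'\rangle\ge\max\{1/10,\ \|v-z'\|/2\}.$$

If $\|z'\|\ge2$, then $\langle e,z\rangle\le-\|z\|(\|z\|-1)/(\|z\|+1)$, which gives $\langle e,z'\rangle\le-\|z'\|/4$. Consequently, the following hold almost everywhere within $1/50$ of $x$:

- **(i)** $\partial_e\chi_v$, $\partial_ew_v$, $\partial_e\alpha_v$, and $-\partial_e\omega$ are nonnegative.
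- **(ii)** $\partial_e(r\alpha_v-\omega)\ge1/5$. The hint supplies this when $\|z'\|<3$, and $\omega$ supplies it otherwise.
- **(iii)** If $\|z-v\|\le5/8$, then $\partial_e(rw_v)\ge1/2$.

We prove the following claim by induction on the height. If $x$ is not close to the last key of a tree, then some key of that tree has such a direction $e$ with $\partial_e(\Psi-\omega)\ge1/5$ almost everywhere within $1/50$ of $x$.

Height $0$ follows from (ii). At height $i$, let $\varrho=\|z-a\|$ in the block of $a$.

*Case $1/8<\varrho\le5/8$.* The direction toward $a$ works by (i), (iii), and $B\ge A$.

*Case $\varrho>5/8$.* Here $\chi_a=0$ throughout the ball, so $\Psi=\Psi^-+r_i\chi_{p^-}\alpha_a+r_iw_a$. If $x$ is close to $p^-$, then $\chi_{p^-}=1$ throughout the ball, and the direction toward $a$ works by (i) and (ii). Otherwise, use the direction given by the left subtree. It does not change $\alpha_a$ or $w_a$. It also does not decrease $\chi_{p^-}$, by (i), because $p^-$ is the only key of that subtree in its block.

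*Case $\varrho\le1/8$.* Here $\chi_a=1$ throughout the ball. The previous argument applies with $(\Psi^+,p^+,a')$ in place of $(\Psi^-,p^-,a)$, because $x$ is not close to $a'$.

The claim passes to limits and convex combinations of gradients. Thus $\langle g,e\rangle\le-1/5$ for all $g\in\partial_{1/100}\phi(x)$. ∎

### A.3 Query lower bound

Say that $x$ *hits* $v$ if $\|z-v\|\le3/4$. This implies $z\neq0$ and $\langle v,z/\|z\|\rangle\ge\sqrt7/4$. By Hoeffding's inequality, a fixed point hits a uniform key of dimension $n'$ with probability at most $e^{-n'/5}$.

The next lemma bounds mutual information through a log-Sobolev inequality, as in Aras et al. (2019).

**Lemma A.2.** Let $v$ be a uniform leaf key, and let $\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0,\sigma^2I/n_0)$ vectors. Let $Y$ consist of $q$ measurements $\langle v+\zeta_j,z\rangle$, where each pair $(j,z)$ is a function of the earlier measurements. Then $I(v;Y)\le q/\sigma^2$.

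*Proof.* Apply Gram–Schmidt within each sample, and replace any redundant measurement by one on an otherwise unused sample. We may then assume that the $t$-th direction $e_t$ is a unit vector orthogonal to the earlier directions on its sample. Given $v$ and the past, $Y_t\sim\mathcal N(\langle v,e_t\rangle,\sigma^2/n_0)$.

Let $p_v$ be the density of $Y$ given $v$, and let $v^i$ be $v$ with coordinate $i$ flipped. The chain rule gives

$$\sum_i\mathrm{KL}(p_v\|p_{v^i})=\frac2{\sigma^2}\sum_{i,t}\mathbb E_v[e_{t,i}^2]=\frac{2q}{\sigma^2}.$$

The log-Sobolev inequality on the cube (Gross, 1975) states that $\operatorname{Ent}(\psi^2)\le\frac12\sum_i\mathbb E(\psi(v)-\psi(v^i))^2$. Apply it to $\psi(v)=\sqrt{p_v(y)}$ and integrate over $y$. The left side becomes $I(v;Y)$. The bound $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$ completes the proof. ∎

*Proof of Proposition 4.2(c).* List the keys in order as $v_1,\dots,v_J$, where $J\le3\cdot2^H$. They are independent and uniform. Let $\phi_j(x,\xi)$ be obtained by setting the gates and wells of $v_j,\dots,v_J$ to zero, with $\phi_{J+1}=\phi$. If $x$ hits none of these keys, then $\phi_j=\phi$ near $x$.

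In (7), the hint of every key except the first is multiplied by the gate of its predecessor. This is explicit for $a$ and $a'$. Any leaf other than the first begins some right subtree, and that subtree's reward is multiplied by $\chi_a$.

It follows that $\phi_j$ involves neither the keys after $v_j$ nor their noise. If $v_j$ is a leaf, then by (8), $\phi_j$ depends on $v_j$ and its noise only through $\langle v_j+\zeta_{v_j},z\rangle$.

Let $q=\lfloor n_0\sigma^2/200\rfloor$. Fix the random seed of an algorithm that makes $Q\le2^{H-1}q$ queries, and run it against the following surrogate oracle. A pointer $j$ starts at $1$. At each query point, and finally at the output, the pointer advances as long as the point hits $v_j$. A query is then answered using $\phi_j$.

*Skips.* A *skip* occurs if, after the pointer has advanced, the point hits some $v_k$ with $k>j$. Without a skip, the surrogate run equals the true run. While the pointer is below $k$, the surrogate run does not depend on $v_k$. Thus

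$$\Pr(\text{skip})\le(Q+1)Je^{-n/5}\le1/10,$$

where the last step uses $m\ge C_0H\log(2^H\sigma)$.

*Fast leaves.* Call a leaf $v_j$ *fast* if the pointer passes it after at most $q$ answers at position $j$. Condition on the earlier keys and on their noise in all samples. This determines the run until the pointer reaches $j$. From there, continue for $q$ answers using $\phi_j$, ignoring hits. This is an experiment as in Lemma A.2, and it determines at most $q+1$ points. If $v_j$ is fast, one of these points hits $v_j$.

For a key independent of $Y$, this event would have probability at most $(q+1)e^{-n_0/5}\le e^{-n_0/10}$. Fano's inequality therefore gives

$$\Pr(v_j\text{ is fast})\le\frac{q/\sigma^2+\log2}{n_0/10}\le\frac1{10}.$$

*Conclusion.* If the pointer passes $J$, at least half of the $2^H$ leaves are fast. By Markov's inequality, this has probability at most $1/5$. The true output can hit $v_J$ only if this happens or a skip occurs. Lemma A.1 now proves the claim for function values, since $2^{H-1}q=\Omega(2^Hm\sigma^2)$.

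A first-order answer from $\phi_j$ at a leaf $v_j$ is determined by the $n_0$ coordinates of $v_j+\zeta_{v_j}$. It therefore costs at most $n_0$ measurements. The same argument applies with $\lfloor\sigma^2/200\rfloor$ answers per leaf. ∎

## B Deferred proofs for Section 5

*Proof of Lemma 5.1.* Admissibility gives $x\in M$. For $\tau\in[0,1]$, let $g_\tau=\tau g-(1-\tau)s$ and $p_\tau=G_{\gamma h}(x,g_\tau)$. The path $p_\tau$ is continuous and $p_0=0$. By (1) and monotonicity of $\partial h$,

$$\|p_\tau\|^2\le\tau\langle g+s,p_\tau\rangle.$$

If $\|p_\tau\|\le9L$, then $N(p_\tau-g_\tau)\le13L$, so $x-\gamma p_\tau\in M$. The display and Definition 3.3(1) then give $\|p_\tau\|\le N(g+s)\le8L$. Thus $\|p_\tau\|$ never lies in $(8L,9L]$. By continuity it stays at most $8L$, and taking $\tau=1$ proves part 1.

In part 2, optimality gives $-g-\mu u\in\partial h(x+u)$ for some $\mu\ge0$. If $\mu=0$, apply Definition 3.3(2). Otherwise $x+u=\operatorname{prox}_{h/\mu}(x-g/\mu)$, and part 1 applies. ∎

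The remaining two lemmas rely on comparing the estimator with Gaussian noise.

**Lemma B.1.** Let $\varphi:\mathbb R^d\to[0,\infty)$ be convex with $\mathbb E[\varphi(\alpha Z)]\le A\alpha^2$ for all $\alpha\in\mathbb R$. Then both $\mathbb E[\varphi(\hat g(y))]$ and $\mathbb E[\varphi(\hat g(y)-\nabla f_\rho(y))]$ are at most $27AL^2$.

*Proof.* For a unit vector $e$, Jensen's inequality on the event $\langle Z,e\rangle>0$ gives $\mathbb E[\varphi(\alpha Z)]\ge\frac12\varphi(\alpha\sqrt{2/\pi}\,e)$. Hence $\varphi(x)\le\pi A\|x\|^2$.

Fix $\xi$ and write $\hat g(y)=V(Z)=a(Z)Z$, where $a$ is odd and $L(\xi)$-Lipschitz. The mean $\mu_\xi=\mathbb E_Z[V(Z)]=\mathbb E_Z[\nabla a(Z)]$ has norm at most $L(\xi)$.

The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that, for convex $\varphi$ and integrable locally Lipschitz $V$ with Jacobian $V'$,

$$\mathbb E[\varphi(V(Z)-\mathbb EV(Z))]\le\mathbb E\big[\varphi\big(\tfrac\pi2V'(Z)Z'\big)\big].$$

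Applying it to $2V$ and using convexity gives

$$\mathbb E[\varphi(2(V-\mu_\xi))]\le\tfrac12\mathbb E\big[\varphi(2\pi\langle\nabla a(Z),Z'\rangle Z)\big]+\tfrac12\mathbb E\big[\varphi(2\pi a(Z)Z')\big].$$

Given $Z$, the scalar $\langle\nabla a(Z),Z'\rangle$ is a centered Gaussian of variance at most $L(\xi)^2$. By convexity, replacing it with an independent Gaussian of variance $L(\xi)^2$ can only increase the first expectation. That expectation is therefore at most $4\pi^2AL(\xi)^2$. The second obeys the same bound, because the Gaussian Poincaré inequality gives $\mathbb E[a(Z)^2]\le L(\xi)^2$.

Let $c$ be either $0$ or $\nabla f_\rho(y)$. In both cases $\mathbb E\|\mu_\xi-c\|^2\le L^2$. Since $\varphi(V-c)\le\frac12\varphi(2(V-\mu_\xi))+\frac12\varphi(2(\mu_\xi-c))$, we obtain

$$\mathbb E[\varphi(V-c)]\le(2\pi^2+2\pi)AL^2\le27AL^2.\qquad∎$$

*Proof of Lemma 5.2.* Let $\nu=27L^2t$ and $U(\theta)=\mathbb E[N(\theta+\sqrt\nu Z)^2]$. This function is smooth, convex, and even. With $c=(1+\alpha^2/\nu)^{-1/2}\le1$,

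$$\mathbb E[U(\theta+\alpha Z)]=(1+\alpha^2/\nu)\,U(c\theta)\le(1+\alpha^2/\nu)\,U(\theta).$$

Lemma B.1 thus applies to $\varphi(\zeta)=U(\theta+\zeta)-U(\theta)-\langle\nabla U(\theta),\zeta\rangle$ with $A=U(\theta)/\nu$. The errors are conditionally centered, so $\mathbb E[U(S_j)]\le(1+1/t)\mathbb E[U(S_{j-1})]$. Hence

$$\mathbb E[N(S_t)^2]\le\mathbb E[U(S_t)]\le eU(0)\le74bL^2t.\qquad∎$$

*Proof of Lemma 5.3.* Define the potential

$$P(\theta,W)=\sup_{u\in\mathcal U(x)}\Big\{-\langle\theta,u\rangle-Wh_x(u)-\frac{\|u\|^2}{2\eta}\Big\}.$$

It is convex in $\theta$ and, by (5), $D$-Lipschitz with respect to $N$.

*Step 1: the Laplacian.* Fix $W>0$. On the region $N(\theta)<4LW$, Lemma 5.1(2) shows that the supremum equals the maximum over the whole ball $\|u\|\le D$. This maximization is strongly concave. Its solution $u(\theta)$ is therefore $\eta$-Lipschitz, and $\nabla_\theta P=-u(\theta)$.

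Let $v\in\partial h(x+u(\theta))$ be the subgradient in the optimality condition at $\theta$. The same condition shows that $u(\cdot)$ is constant on

$$\theta+W\big(v-\partial h(x+u(\theta))\big).$$

This convex set contains $\theta$. It has dimension at least $d-m$, because $x+u(\theta)\in M$. Wherever the Jacobian of $u(\cdot)$ exists, its rank is thus at most $m$. Hence the Laplacian of $P(\cdot,W)$ is at most $\eta m$ almost everywhere on the region.

*Step 2: Gaussian increments.* We claim that, for $N(\theta)\le2LW$,

$$\mathbb E[P(\theta+\alpha Z,W)]-P(\theta,W)\le\alpha^2\Big(\frac{\eta m}2+\frac{Db}{LW}\Big).\tag{9}$$

Let $B$ be a standard Brownian motion. Let $\tau$ be the smaller of $\alpha^2$ and the first time that $N(B)$ reaches $LW$. Until time $\tau$, the process $\theta+B$ stays in a compact subset of the region in Step 1. Since $\nabla_\theta P$ is Lipschitz there, sufficiently fine mollifications of $P$ obey the same Laplacian bound on this subset. Applying Dynkin's formula to them and passing to the limit gives

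$$\mathbb E[P(\theta+B_\tau,W)]-P(\theta,W)\le\eta m\alpha^2/2.$$

By the strong Markov property, the increment from time $\tau$ to time $\alpha^2$ contributes at most $D|\alpha|\sqrt b\,\Pr(\tau<\alpha^2)$. Doob's inequality gives $\Pr(\tau<\alpha^2)\le|\alpha|\sqrt b/(LW)$. This proves (9).

*Step 3: telescoping.* The algorithm ensures that $N(\theta_{t-1})\le2LW_t$ and $W_t\ge W_0+t$. In particular, $u_t\in\mathcal U(x)$ attains $P(\theta_{t-1},W_t)$. The function

$$\varphi(\zeta)=P(\theta_{t-1}+\zeta,W_t)-P(\theta_{t-1},W_t)+\langle\zeta,u_t\rangle$$

is therefore convex and nonnegative. By (9) and Lemma B.1,

$$\mathbb E\big[P(\theta_t,W_t)-P(\theta_{t-1},W_t)+\langle g_t,u_t\rangle\big]\le\frac{27}2\eta mL^2+\frac{27LDb}{W_0+t}.$$

Evaluating the supremum that defines $P(\theta_{t-1},W_{t-1})$ at $u_t$ and using (5) gives

$$P(\theta_{t-1},W_t)-P(\theta_{t-1},W_{t-1})+h_x(u_t)\le2LD(W_t-W_{t-1}-1).$$

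Also by (5), $P(0,W_0)\le2LDW_0$ and

$$P(\theta_T,W_T)\ge DT\,\mathcal C(x,\theta_T/T)-13LD(W_T-T)-\frac{D^2}{2\eta}.$$

Summing over $t$, the left side of the lemma is at most

$$\frac{D^2}{2\eta}+\frac{27}2\eta mL^2T+27LDb\log(1+T/W_0)+15LD\,\mathbb E[W_T-T].\tag{10}$$

*Step 4: the extra weight.* Since $N(\theta_t)\le Lt+N(S_t)$, the weight update gives

$$W_T-T\le W_0+\frac1{2L}\max_{t\le T}\big(N(S_t)-Lt\big)_+.$$

Let $S_j^*=\max_{t\le\min\{j,T\}}N(S_t)$. Lemma 5.2 and Doob's inequality give $\mathbb E[(S_j^*)^2]\le296bL^2j$. The times $t\le W_0$ therefore contribute at most $18LW_0$ to the expected maximum.

For $j<t\le2j$, we have $(N(S_t)-Lt)_+\le(S_{2j}^*)^2/(4Lj)$, and the right side has mean at most $148bL$. Summing over $j=W_0,2W_0,4W_0,\dots$ below $T$ gives

$$\mathbb E[W_T-T]=O\big(m+b\log(2+T/W_0)\big).$$

Substituting this bound and $\eta=D/(L\sqrt{mT})$ into (10), and using $m\le\sqrt{mT}$, proves the lemma. ∎
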